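# A Short Proof of the Low-Rank Spectral Learning Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral algorithms for hidden Markov models are usually run with a rank smaller than that of the process being modeled. Kulesza, Rao, and Singh showed that, for a stationary process whose observation matrix has full column rank, the resulting prediction error is controlled by the largest omitted singular value. We give a short, self-contained proof of their theorem, with the same constants. The spectral parameters factor in a way that exhibits the learned model as the true model with a single matrix changed: the transition matrix is replaced by a signed matrix of low rank. Two one-line estimates on the columns of this matrix and a telescoping sum then give the bound. The same argument shows that the error is bounded linearly in the sequence length over an explicit initial horizon.

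## 1 INTRODUCTION

The spectral algorithm of Hsu et al. [2012] learns a hidden Markov model (HMM) in closed form from the statistics of three consecutive observations. When those statistics are exact and the model has the correct rank, its predictions are exact too. Kulesza et al. [2014] asked what happens when the rank is too small. They showed that omitting even a tiny singular value can ruin the predictions, and they proved an error bound that excludes such behavior when the process is stationary and the observation matrix is well conditioned.

Later work bounded the effect of truncation in other settings, including predictive state representations under a weighted loss [Kulesza et al., 2015] and weighted automata in a canonical form [Balle et al., 2015]. Those results concern different statistics and different losses. For the HMM bound itself, the original proof is the only one we know.

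That proof follows the learner's belief state through time. A first induction rewrites the predictions in hidden-state coordinates, and a probabilistic calculation bounds the error of projecting at the last step. A second induction then accumulates the errors, treating the initial vector separately and passing between the $L_1$ and $L_2$ norms at each step.

We study one fixed matrix instead. Substitution into the definitions shows that the learned model is the true HMM with its transition matrix $T$ replaced by a matrix $\hat T$. Neither induction is then needed, the initial error is no longer a special case, and all of the spectral analysis takes place on single columns of $\hat T$. Because the two models have the same observation matrix, the sum over observation sequences collapses in one step.

The ingredients have precedents. Our Lemma 1 is a regrouped form of Lemma 1 of Kulesza et al. [2014], and the idea of weighting the transition error by the stationary distribution comes from their Lemma 2. Passing between a factored transition matrix and small observable operators is the device behind reduced-rank HMMs [Siddiqi et al., 2010]; we apply it to the learned model, with no rank assumption on $T$. Our expression for the normalizer uses an identity of Hsu et al. [2012]. Comparing two chains one transition at a time is standard, and is familiar from simulation lemmas in reinforcement learning [Kearns and Singh, 2002]. Our contribution is the shorter route through these ideas. No result of these papers is assumed.

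## 2 BACKGROUND

Consider an HMM with $m$ hidden states and $n$ observations. It has an initial distribution $\pi\in\mathbb R^m$, a transition matrix $T\in\mathbb R^{m\times m}$, and an observation matrix $O\in\mathbb R^{n\times m}$. The $j$th columns of $T$ and $O$ are the distributions of the next state and of the current observation, given state $j$. Write $D_\pi=\operatorname{diag}(\pi)$ and $D_x=\operatorname{diag}(O_{x1},\dots,O_{xm})$. The matrices $D_x$ are non-negative, they satisfy $\sum_x D_x=I$, and

$$\Pr(x_1,\dots,x_t)=\mathbf 1^\top TD_{x_t}\cdots TD_{x_1}\pi. \tag{1}$$

The learner is given the exact probabilities of initial singletons, pairs, and triples of observations, arranged as

$$P_1=O\pi,\qquad P_{21}=OTD_\pi O^\top,\qquad P_{3x1}=OTD_xTD_\pi O^\top. \tag{2}$$

Fix a singular value decomposition $P_{21}=\sum_{i=1}^n\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_n\ge0$. For a model rank $k<m$, the learner sets $U=[u_1\ \cdots\ u_k]$ and computes

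$$\boldsymbol b_1=U^\top P_1,\qquad \boldsymbol b_\infty^\top=P_1^\top(U^\top P_{21})^+,\qquad B_x=U^\top P_{3x1}(U^\top P_{21})^+, \tag{3}$$

where $^+$ denotes the pseudoinverse. Its predictions are

$$\widehat{\Pr}(x_1,\dots,x_t)=\boldsymbol b_\infty^\top B_{x_t}\cdots B_{x_1}\boldsymbol b_1, \tag{4}$$

and its error on sequences of length $t$ is

$$\Delta_t=\sum_{x_1,\dots,x_t}\left|\widehat{\Pr}(x_1,\dots,x_t)-\Pr(x_1,\dots,x_t)\right|.$$

We write $e_j$ for the $j$th standard basis vector and $|A|$ for the entrywise absolute value of a matrix $A$.

## 3 CHALLENGES FOR A DIRECT PROOF

If the learned model were itself an HMM, we could hope to couple it to the true one. The following example, which is not used in the proof, shows how close this comes to being true.

**Example.** Take $O=I$ and uniform $\pi$, and let $T$ be the walk on a four-cycle that stays put with probability $2/3$ and moves to each neighbor with probability $1/6$. Then $P_{21}=T/4$, and the eigenvalues of $T$ are $1,\frac23,\frac23,\frac13$. A rank-three learner discards the eigenvector $(1,-1,1,-1)^\top$. Its parameters are $\boldsymbol b_1=U^\top\pi$, $\boldsymbol b_\infty^\top=\mathbf 1^\top U$, and $B_x=U^\top TD_xU$, so

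$$\widehat{\Pr}(x_1,\dots,x_t)=\frac14\prod_{s=1}^{t-1}\hat T_{x_{s+1}x_s},\qquad 
\hat T=UU^\top T=\frac1{12}\begin{bmatrix}7&3&-1&3\\3&7&3&-1\\-1&3&7&3\\3&-1&3&7\end{bmatrix}.$$

These predictions have the form of a Markov chain, but some transition weights are negative. Each column of $\hat T$ has $L_1$ norm $7/6$, and hence $\Delta_t\ge(7/6)^{t-1}-1$.

Any proof must therefore allow for exponential growth in $t$. The example also suggests how to proceed: find the matrix $\hat T$ for a general HMM, and bound its columns.

## 4 ERROR BOUND

We now prove the theorem of Kulesza et al. [2014].

**Theorem 1.** *Suppose that $m\ge4$, $\operatorname{rank}(O)=m$, and $T\pi=\pi$. Let $\sigma_{\min}(O)$ be the smallest singular value of $O$. Then, for every $t$,*

$$\Delta_t\le\sqrt m\left(\sigma_{\min}^{-1}(O)\sqrt m\right)^{t+3}\sigma_{k+1}.$$

The original statement also assumes $\pi>0$. We never divide by $\pi$, so we can omit this condition. Throughout, let

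$$c=\frac{\sqrt m}{\sigma_{\min}(O)},\qquad \epsilon=\frac{c\,\sigma_{k+1}}{\sigma_{\min}(O)}.$$

We use two lemmas. The first says that the learner changes nothing but the transition matrix.

**Lemma 1.** *Let $L=U^\top OT$, $R=TD_\pi O^\top(U^\top P_{21})^+$, and $\hat T=RL$. Under the conditions of Theorem 1,*

$$\begin{aligned}
\Pr(x_1,\dots,x_t)&=\mathbf 1^\top TD_{x_t}T\cdots D_{x_1}T\pi,\\
\widehat{\Pr}(x_1,\dots,x_t)&=\mathbf 1^\top\hat TD_{x_t}\hat T\cdots D_{x_1}\hat T\pi.
\end{aligned}$$

*Proof.* The first line is Equation (1) with $\pi=T\pi$. Since $\pi=T\pi$ and $\pi^\top=\mathbf 1^\top TD_\pi$, Equations (2) and (3) read

$$\boldsymbol b_1=L\pi,\qquad \boldsymbol b_\infty^\top=\mathbf 1^\top R,\qquad B_x=LD_xR.$$

Substituting into Equation (4) gives the second line. □

The next lemma says that no column of $\hat T$ is too large, and that a column can be far from the truth only if its state is rare.

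**Lemma 2.** *Under the conditions of Theorem 1, every state $j$ satisfies*

$$\|\hat Te_j\|_1\le c\qquad\text{and}\qquad \pi_j\|(\hat T-T)e_j\|_1\le\epsilon.$$

*Proof.* By definition $O\hat T=QOT$, where $Q=P_{21}(U^\top P_{21})^+U^\top$. From $U^\top P_{21}=\sum_{i\le k}\sigma_ie_iv_i^\top$ we get $Q=\sum_{i\le k,\ \sigma_i>0}u_iu_i^\top$. Thus $Q$ is an orthogonal projection, and $(Q-I)P_{21}$ has spectral norm $\sigma_{k+1}$.

We apply the inequality $\|z\|_1\le\sqrt m\,\|z\|_2\le c\,\|Oz\|_2$, valid for all $z\in\mathbb R^m$, twice. Since $OTe_j$ is a probability vector,

$$\|\hat Te_j\|_1\le c\,\|QOTe_j\|_2\le c.$$

Since $O$ has full column rank, $\pi_jOTe_j=P_{21}(O^\top)^+e_j$, and so

$$\pi_j\|(\hat T-T)e_j\|_1\le c\,\|(Q-I)P_{21}(O^\top)^+e_j\|_2\le\frac{c\,\sigma_{k+1}}{\sigma_{\min}(O)}=\epsilon.\qquad\square$$

It remains to compare the two products in Lemma 1.

*Proof of Theorem 1.* Replacing the $t+1$ copies of $T$ by $\hat T$ one at a time, from left to right, gives

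$$(\widehat{\Pr}-\Pr)(x_1,\dots,x_t)=\sum_{s=0}^t\mathbf 1^\top\big(\hat TD_{x_t}\cdots\hat TD_{x_{s+1}}\big)(\hat T-T)\big(D_{x_s}T\cdots D_{x_1}T\big)\pi,$$

where empty products equal $I$. Take entrywise absolute values of all factors and sum over $x_1,\dots,x_t$. Since $\sum_xD_x=I$, the observations disappear:

$$\Delta_t\le\sum_{s=0}^t\mathbf 1^\top|\hat T|^{t-s}\,|\hat T-T|\,T^s\pi\le m\epsilon\sum_{s=0}^tc^{t-s}. \tag{5}$$

The second inequality uses $T^s\pi=\pi$ and Lemma 2, which gives $\mathbf 1^\top|\hat T|\le c\,\mathbf 1^\top$ entrywise and $\mathbf 1^\top|\hat T-T|\pi\le m\epsilon$.

Finally, $\sigma_{\min}(O)\le\|Oe_1\|_2\le1$ and $m\ge4$, so $c\ge2$ and the geometric sum is at most $c^{t+1}$. As $m\epsilon=\sqrt m\,c^2\sigma_{k+1}$, we obtain $\Delta_t\le\sqrt m\,c^{t+3}\sigma_{k+1}$. □

## 5 DISCUSSION

The proof shows what each assumption is for. The conditioning of $O$ turns accuracy about observations into accuracy about the columns of $\hat T$. Stationarity lets us regard the initial distribution as the result of one more transition, and it ensures that column $j$ is always weighted by $\pi_j$, the weight it has in $P_{21}$. The condition $m\ge4$ serves only to simplify a geometric sum.

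The argument also bypasses two small, repairable points in the proof of Kulesza et al. [2014]. Their identity $P_{21}(U^\top P_{21})^+=U$ requires $\sigma_k>0$, which can fail when $T$ has low rank; the projection $Q$ covers every case. Their Equation (41), part of the estimate for the initial vector, treats an all-ones vector in $\mathbb R^n$ as $m$-dimensional; here the initial error is just the term $s=0$ of Equation (5).

Those authors point out that their bound is exponential in $t$, unlike the finite-sample bounds of Hsu et al. [2012]. Section 3 shows that this is unavoidable in general, but our proof also shows when the growth is delayed. The base $c$ in Equation (5) may be replaced by any upper bound on the column norms $\|\hat Te_j\|_1$. If $\pi_{\min}=\min_j\pi_j$ is positive, then the second estimate of Lemma 2 and the triangle inequality supply the bound $1+\epsilon/\pi_{\min}$. Hence

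$$\Delta_t\le(t+1)\,m\epsilon\left(1+\frac{\epsilon}{\pi_{\min}}\right)^t\le\frac{3\,(t+1)\,m^{3/2}\,\sigma_{k+1}}{\sigma_{\min}^2(O)}\qquad\text{whenever } t\epsilon\le\pi_{\min}.$$

Like the original theorem, these bounds assume exact statistics. Empirical estimates need not factor as in Equation (2), and we leave open whether an equally short argument can handle sampling error and truncation together.
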